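# Exchangeable random partitions invariant under deletion of the first class

Claude

*Autonomous unpublished manuscript*

**Summary.** Remove the class containing 1 from an exchangeable random partition of the positive integers with infinitely many classes, and relabel what is left. The distribution is unchanged iff the stick-breaking factors of the class frequencies, in order of appearance, are stationary. All such partitions are determined. Apart from mixing with the partition into singletons, their laws correspond one to one with the laws of stationary sequences in $(0,1]$ that are a.s. not identically 1. If the stationary factors are $\phi$-mixing, the partition must derive from a Poisson process with log-periodic intensity. If they are finitely dependent, they are independent, and the partition is Ewens' or consists of singletons. This extends McCloskey's theorem. Neither absolute regularity nor $k$-wise independence is enough for the last conclusion.

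*Mathematics Subject Classification:* 60G09, 60G10, 60G55

## 1 Introduction

Let $\Pi$ be an exchangeable random partition of $\mathbb N=\{1,2,\dots\}$ with infinitely many classes. List the classes by their least elements, let $P_i$ be the limiting frequency of the $i$th class, and put

$$R_i=1-P_1-\dots-P_i,\qquad W_i=P_i/R_{i-1}. \tag{1}$$

Call the $W_i$ the *factors* of $\Pi$. Pitman [14] showed that the conditional law of $\Pi$ given its factors is the same for all $\Pi$. Inserting an arbitrary random sequence of factors in this conditional law gives a *partially exchangeable* partition, which is exchangeable iff the law of the factors satisfies an infinite system of symmetry conditions [14, Corollary 8]. When $\sum P_i=1$, these conditions say that $(P_i)$ is a size-biased permutation of its ranked values $P_{(1)}\ge P_{(2)}\ge\cdots$.

The conditions are implicit, and the known classifications of their solutions make strong assumptions on the dependence of the factors. McCloskey [11] showed that i.i.d. factors in $(0,1)$ must be beta$(1,\theta)$ for some $\theta>0$, so that $\Pi$ is an Ewens partition. Independent factors lead to the two-parameter family, apart from degenerate cases [15]. So do Markov factors, under further conditions [4].

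Let $D\Pi$ be obtained from $\Pi$ by deleting the first class and relabelling the remaining integers in increasing order. Then $D\Pi$ is exchangeable, with factors $W_2,W_3,\dots$. Kingman [10] characterized Ewens' partitions by the conjunction of two properties:

(a) $D\Pi$ is independent of the deleted class;

(b) $D\Pi$ has the same law as $\Pi$.

Gnedin, Haulk and Pitman [5] showed that (a) alone essentially characterizes the two-parameter family. Gnedin and Pitman [7] kept both properties and varied the rule for choosing the deleted class. This paper is about (b) alone, which says that the factors are stationary.

**Question 1** *Which exchangeable partitions satisfy* (b)?

**Question 2** *When does $D^k\Pi$ converge in total variation, and to what?*

**Question 3** *How far can independence be weakened in McCloskey's theorem?*

Section 2 states the answers. The solutions of (b) have a free parameter, namely a stationary sequence which prescribes the ratios of the small ranked frequencies. This is proved in Sect. 3.

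Although this family is very large, uniform mixing of the factors forces a Poisson structure. The reason is that any finite set of classes can appear first, so conditioning on an unlikely past can reveal a randomly chosen half of the classes over a long range of sizes. Uniform mixing makes the other half nearly independent of the revealed half, and only a Poisson process splits in this way. Sections 4 and 5 carry out this argument, with no assumptions on moments or densities. Section 6 treats examples.

## 2 Results

**Definition 4** *Call an exchangeable partition with infinitely many classes* **invariant** *if it satisfies* (b), *and* **regular** *if a.s. $P_i>0$ for all $i$ and $\sum P_i=1$. The* **ratios** *of a regular partition are $P_{(j+1)}/P_{(j)}$, $j\ge1$. Call a random sequence $Q=(Q_j,\ j\in\mathbb Z)$* **admissible** *if it is stationary, has values in $(0,1]$, and is a.s. not identically 1.*

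Suppose $\Pi$ is invariant. By the ergodic theorem, a.s. either $R_i\to0$ or all the factors vanish. Up to null sets, these events are unaffected by deletion and by finite permutations. So $\Pi$ is a mixture of a regular invariant partition and the partition into singletons, and only the regular case needs attention.

**Construction 5** Given an admissible $Q$, define weights $(x_j,\ j\in\mathbb Z)$ by $x_0=1$ and $x_{j+1}=Q_jx_j$. Attach to $j$ a clock which rings at time $\zeta_j=\xi_j/x_j$, where the $\xi_j$ are i.i.d. standard exponential and independent of $Q$.

By the ergodic theorem, $x_j$ decays at least exponentially as $j\to\infty$ and grows at least exponentially as $j\to-\infty$. So $\zeta_j$ tends to $\infty$ and to $0$ respectively, and

$$\pi(j)=j+\#\{l>j:\zeta_l<\zeta_j\}-\#\{l<j:\zeta_l>\zeta_j\} \tag{2}$$

is finite. It increases by one from each clock to the next to ring, so $\pi$ is a bijection of $\mathbb Z$. Let $\sigma=\pi^{-1}$ and

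$$W_i=x_{\sigma(i)}\Big/\sum_{l\ge i}x_{\sigma(l)},\qquad i\in\mathbb Z. \tag{3}$$

Let $\Pi^Q$ be the partially exchangeable partition with factors $W_1,W_2,\dots$.

**Theorem 6** *The map from the law of $Q$ to the law of $\Pi^Q$ is an affine bijection from the laws of admissible sequences onto the laws of regular invariant partitions. Almost surely the $j$th ratio of $\Pi^Q$ equals $Q_j$ for all large $j$. The factors of $\Pi^Q$ are ergodic, or mixing, iff $Q$ is. In particular, the extreme points correspond to ergodic $Q$.*

It follows that the law of $Q$ is the mean of the a.s. limit of the empirical distributions of the shifted ratio sequence of $\Pi^Q$. This limit is unchanged if the frequencies are rescaled, or if finitely many are added or removed. I refer to this as *the empirical description of $Q$*.

The next result answers Question 2. Write $d(X,Y)$ for the total variation distance $\sup_B|P(X\in B)-P(Y\in B)|$.

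**Corollary 7** *For regular exchangeable partitions $\Pi$ and $\Pi'$, with ratios $(V_j)$ and $(V'_j)$,*

$$\lim_{k\to\infty}d(D^k\Pi,D^k\Pi')=\lim_{k\to\infty}d\big((V_{k+j})_{j\ge1},(V'_{k+j})_{j\ge1}\big). \tag{4}$$

*So $D^k\Pi$ converges in total variation iff $(V_{k+j})_{j\ge1}$ does. The limits are then $\Pi^Q$ and $(Q_j)_{j\ge1}$ for an admissible $Q$.*

The answer to Question 3 involves the following family.

**Construction 8** Let $\nu$ be a non-zero Radon measure on $(0,\infty)$ which is *log-periodic*, meaning invariant under $x\mapsto qx$ for some $0<q<1$. Put $\lambda=\nu(q,1]$ and

$$\psi(t)=\int(e^{-x}-e^{-tx})\,\nu(dx),\qquad t>0. \tag{5}$$

Then $\psi$ is continuous and strictly increasing, and a telescoping sum gives $\psi(t/q)=\psi(t)+\lambda$. Let $\mathbb P_t$ be the law of a Poisson process with intensity $e^{-tx}\nu(dx)$. Choose $T_0$ so that $\psi(T_0)$ is uniform on $[0,\lambda]$, take points with law $\mathbb P_{T_0}$, and divide them by their sum. Let $\Pi_\nu$ be the exchangeable partition with these frequencies.

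This partition is invariant. To see this, start at time $T_0$ an exponential clock of rate $x$ for each point $x$. The clocks ring in size-biased order, at times $T_1<T_2<\cdots$ for which the increments of $\psi(T_k)$ are i.i.d. standard exponential. Given $T_0,\dots,T_k$, the points that have not yet rung have law $\mathbb P_{T_k}$. After normalization this law depends only on $\psi(T_k)$ modulo $\lambda$, which remains uniform.

For $\nu(dx)=\theta\,dx/x$ the points are the jumps of a gamma process, and $\Pi_\nu$ is the Ewens partition with parameter $\theta$. By the empirical description, it corresponds to i.i.d. beta$(\theta,1)$ variables $Q_j$.

For $m\ge0$ let

$$\phi(m)=\sup|P(B\mid A)-P(B)|, \tag{6}$$

where the supremum is over $n\geq1$, non-null $A\in\sigma(W_1,\dots,W_n)$, and $B\in\sigma(W_i,\ i>n+m)$. The factors are *$\phi$-mixing* if $\phi(m)\to0$, and *finitely dependent* if $\phi(m)=0$ for some $m$. See [2] for these conditions and for the weaker condition of absolute regularity.

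**Theorem 9** *A regular invariant partition with $\phi$-mixing factors has the law of $\Pi_\nu$ for some log-periodic $\nu$.*

**Corollary 10** *Let $\Pi$ be a regular exchangeable partition with stationary factors. If the factors are finitely dependent, or more generally if $\liminf\phi(m)^{1/m}=0$, then they are i.i.d. beta$(1,\theta)$ for some $\theta>0$.*

The following examples show the limits of these conclusions.

**Proposition 11**

(i) *If $\nu(dx)=\ell(x)\,dx/x$ is log-periodic, with $\ell$ bounded away from $0$ and $\infty$, then the factors of $\Pi_\nu$ are $\phi$-mixing at an exponential rate. Unless $\ell$ is a.e. constant, $\Pi_\nu$ is not an Ewens partition.*

(ii) *If $Q_j\equiv q<1$, then the factors of $\Pi^Q$ are absolutely regular, but $\Pi^Q$ is not of the form $\Pi_\nu$.*

(iii) *For every $k$ and $\theta>0$ there is a regular invariant partition, not an Ewens partition, such that any $k$ of its factors are independent beta$(1,\theta)$ variables.*

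I do not have a necessary and sufficient condition on $\nu$ for $\phi$-mixing. Nor do I know whether, without stationarity, finitely dependent factors force a regular partition into the two-parameter family.

Several ingredients are known. The link between Ewens' partition and the scale-invariant Poisson process goes back to Ignatov [8], and size-biased sampling of Poisson points was analysed by Perman, Pitman and Yor [13]. The normalization (2) is that of the balanced permutations of Gnedin and Olshanski [6]. Pitman and Yakubovich [16] proved an ergodic theorem for deletion of initial *elements* rather than classes. The characterization of Poisson laws by independent splitting is due to Moran [12] and, for point processes, Fichtner [3]. Lemma 15 below is in the spirit of Berbee's treatment [1] of lattice phenomena for random walks with stationary increments.

## 3 Proof of Theorem 6

The following standard description of size-biased order is used throughout. Give the classes of a regular partition conditionally independent exponential clocks, with rates $P_{(j)}$. The frequencies in order of ringing are then distributed as $(P_i)$, and the ringing times are

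$$T_i=\sum_{l=1}^iE_l/R_{l-1}, \tag{7}$$

where the $E_l$ are i.i.d. standard exponential and independent of $(P_i)$.

**Lemma 12** *Any coupling of the ratios of two regular exchangeable partitions extends to a coupling in which the factors agree eventually whenever the ratios do. Conversely, if the factors agree eventually, so do the ratios.*

*Proof.* Use the clocks $\xi_j/P_{(j)}$ and $\xi_j/P'_{(j)}$, with the same $\xi_j$. If the ranked frequencies are proportional for $j>J$, these clocks ring in the same order in both systems. Take $k$ so large that the first $k$ rings include $1,\dots,J$ in both systems. The same classes then remain in both, so the later factors agree.

Conversely, suppose the factors agree beyond $k$. Then the two lists of frequencies are proportional apart from $k$ terms in each. So the ranked lists are eventually proportional. $\square$

*The construction is invariant.* Formulae (2) and (3) express $(W_i)$ as a function of $(Q_j,\xi_j)$ which commutes with the shift. So $(W_i)$ is stationary.

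Let $\Pi^{(n)}$ be the exchangeable partition with frequencies proportional to $(x_j,\ j>-n)$, ordered by the clocks $\zeta_j$. Almost surely, for large $n$, every $l\le-n$ has $\pi(l)\le0$. Then (2) shows that each $j$ with $\pi(j)\ge1$ is the $(n+\pi(j))$th to ring among the indices exceeding $-n$. So for large $n$ the factors of $D^n\Pi^{(n)}$ are exactly $W_1,W_2,\dots$.

Thus $\Pi^Q$ is a total variation limit of regular exchangeable partitions, and is itself regular and exchangeable. Its ranked frequencies are proportional to the list $(x_j,\ j>-n)$ with $n$ terms removed. So its $j$th ratio is $Q_j$ for large $j$. This also shows that the map is injective, and it is clearly affine.

*Every regular invariant partition arises.* Extend the factors of such a partition to a stationary sequence indexed by $\mathbb Z$. Define $R_i$ and $P_i$ for $i\in\mathbb Z$ by

$$R_0=1,\qquad R_i=(1-W_i)R_{i-1},\qquad P_i=W_iR_{i-1}. \tag{8}$$

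By the ergodic theorem, $\sum_{i\le0}1/R_i<\infty$ a.s. Let $(x^i_j,\ j\ge i)$ be the decreasing rearrangement of $(P_l,\ l\ge i)$. I claim that these lists stabilize as $i\to-\infty$.

Fix $r\in\mathbb Z$, and for $i<r$ put

$$A_i=\{P_i<x^i_{r-1}\},\qquad \rho_i=\frac1{R_{i-1}}\sum_{j\ge i}x_j^i\,1(x_j^i<x^i_{r-1})\le\frac{R_{r-1}}{R_{i-1}}. \tag{9}$$

The inequality holds because removing the $r-i$ largest terms leaves no more mass than removing $P_i,\dots,P_{r-1}$. Off $A_i$ we have $x_j^{i+1}=x_j^i$ for all $j\ge r$.

By stationarity, $(P_i/R_{-n},\ i>-n)$ is in size-biased order. So $\rho_i$ is the conditional probability of $A_i$ given the ranked values of this sequence and its terms before $i$. Stopping before the sum of these conditional probabilities exceeds $\delta>0$ gives, for $-k<r$,

$$P\Big(\bigcup_{-n<i\le-k}A_i\Big)\le\delta+P\Big(\sum_{i\le-k}\rho_i>\delta\Big).$$

The series converges a.s. by (9). Let $n\to\infty$, then $k\to\infty$, then $\delta\to0$. This shows that a.s. only finitely many $A_i$ occur.

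Hence for each $r$ the list $(x^i_j,\ j\ge r)$ is eventually constant as $i\to-\infty$. Call the limit $(x_j)$, and let $Q_j=x_{j+1}/x_j$. Then $Q$ is a function of $(W_i)$ commuting with the shift. Also $x_j=P_{(j)}$ for large $j$, because for each fixed $i$ we have $x^i_j=x^1_j$ for large $j$. So $Q$ is admissible, and agrees eventually with the ratios of $\Pi$.

By Lemma 12, the factors of $\Pi$ and $\Pi^Q$ can be coupled to agree eventually. Both sequences are stationary, so they have the same law.

Finally, ergodicity and mixing are preserved by adjoining an independent i.i.d. sequence, and by maps commuting with the shift. So they pass from $Q$ to $(W_i)$ and back. $\square$

*Proof of Corollary 7.* Both distances in (4) decrease in $k$. The distance on the left equals that between the shifted factor sequences. Couple one pair of sequences to agree beyond $k$ with maximal probability, and apply Lemma 12. This bounds the limit for the other pair, which proves (4).

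A total variation limit of $D^k\Pi$ is regular and invariant. A total variation limit of the shifted ratios extends to an admissible sequence. The remaining assertions follow from (4) with $\Pi'=\Pi^Q$. $\square$

## 4 Two-colourings

In this section and the next, $\Pi$ is regular and invariant, with $\phi$-mixing factors. In particular the factors are ergodic. Fix $\varepsilon=1/240$ and $m\geq 1$ with $\phi(m)\le\varepsilon$. The conditional law of $(W_i,\ i>n+m)$ given $(W_i,\ i\le n)$ is a.s. within $\phi(m)$ of the law of $(W_i,\ i\ge1)$ in total variation. By martingale convergence this also holds for the two-sided sequence.

Run the clocks (7), and let $K(t)$ be the number that ring by time $t$. Since

$$E\,2^{K(t)}=E\prod_j(2-e^{-tP_j})\le e^t,$$

there is a probability $\tilde P_t$ with density proportional to $2^{K(t)}$. Under $\tilde P_t$ the variable $K(t)$ is stochastically larger than under $P$, so it tends to infinity in probability as $t\to\infty$.

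Toss a fair coin for each class, independently of everything else. Call a class *red* if its coin shows heads and it has rung by time $t$. Call all other classes *blue*. Let $P'_i$ and $T'_i$ be the frequencies and times of the blue classes in order of ringing, with $T'_0=0$, and put

$$R'_i=\sum_{l>i}P'_l,\qquad W'_i=P'_i/R'_{i-1},\qquad E'_i=R'_{i-1}(T'_i-T'_{i-1}).$$

Let $\mathcal H_k$ be generated by all the red frequencies and times, together with $(P'_i,E'_i)$ for $i\le k$. Note that $R'_k$ and $T'_k$ are $\mathcal H_k$-measurable.

**Lemma 13** *Under $\tilde P_t$ the $E'_i$ are i.i.d. standard exponential. For each finite stopping time $\kappa$ of $(\mathcal H_k)$, the conditional law of $((W'_i,E'_i),\ i>\kappa+m)$ given $\mathcal H_\kappa$ is within $\varepsilon$ of the law of $((W_i,E_i),\ i\ge1)$ under $P$.*

*Proof.* The density $2^{K(t)}$ cancels the probability of the colouring. So, up to a constant, the $\tilde P_t$-expectation of a function $\Psi(\text{red};\text{blue})$ is the $P$-expectation of its sum over all subsets of the classes rung by time $t$, each taken in turn as the red set.

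Given the ranked frequencies, a sum over ordered $n$-tuples of distinct classes is an expectation for the first $n$ size-biased picks, with weight $\prod_{i\le n}R_{i-1}/P_i$. The clocks of the other classes are unconstrained. So the expectation is proportional to

$$\sum_{n\ge0}E\int_{0<t_1<\dots<t_n\le t}\ \prod_{i\le n}R_{i-1}e^{-t_iP_i}\ \Psi\big((P_i,t_i)_{i\le n};(P_{n+i},E_{n+i})_{i\ge1}\big)\,dt_1\cdots dt_n .$$

The weight depends only on the red data. Hence, given $\mathcal H_0$ with red frequencies $p_1,\dots,p_n$, the sequence $(P'_i,E'_i)$ is distributed as $(P_{n+i},E_{n+i})$ given $(P_1,\dots,P_n)=(p_1,\dots,p_n)$. Now apply $\phi(m)\le\varepsilon$ on each event $\{\kappa=k\}$. $\square$

**Lemma 14** $E[-\log(1-W_1)]<\infty$.

*Proof.* The idea is that long gaps between ringing times would be visible from the red classes, whereas Lemma 13 says that long blue gaps cannot be foreseen.

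Let $\gamma_k=\log(T_{k+1}/T_k)$ be the gaps between all the ringing times. Let $\Gamma_i$ and $\Gamma'_i$ be the corresponding gaps for the red and the blue times, with $\Gamma_i=0$ if undefined. For $G>0$ put

$$b(G)=\limsup_{n\to\infty}\limsup_{t\to\infty}\frac1n\tilde E_t\sum_{k\le n}(\gamma_k\wedge G)\le G .$$

In this iterated limit, with probability tending to one the first $3n$ classes include more than $n$ of each colour. Since $x\wedge G$ is subadditive, the same expression formed with either $\Gamma_i$ or $\Gamma'_i$ is at most $3b(G)$.

Index the coins in order of ringing. Let $C_k$ be the event that both of the following hold:

* the last head at or before $k$ and the first head after $k$ are at most 10 places apart;
* among the first $k$ coins, the number of tails after the $j$th most recent head lies in $[m+2,M]$.

The first event has probability at least $3/4$ for large $k$. So we can fix $j$, and then $M$, such that $C_k$ has probability at least $1/2$ for all large $k$. This event is independent of $(\gamma_l)$.

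For $i\ge j$, let $\kappa_i$ be the index of the first blue time after the $(i-j+1)$th red time, if the latter exists. Let $B_i$ be the event that $\Gamma'_l>G_0$ for some $l$ with $\kappa_i+m<l<\kappa_i+M$. Since $T'_l\ge E'_l/R'_{l-1}$,

$$\Gamma'_l\le\log\Big(1+\frac{E'_{l+1}}{E'_l(1-W'_l)}\Big).$$

So by Lemma 13 there is a $G_0$, not depending on $t$, $i$ or $G$, with $\tilde P_t(B_i\mid\mathcal H_0)\le2\varepsilon$.

Suppose $K(t)\ge n+10$ and $k\le n$. If $C_k$ occurs and $\gamma_k>G_0$, then this gap lies within a red gap $\Gamma_i$, $j\le i\le n$, for which $B_i$ occurs. At most 10 such $k$ share the same $i$. Therefore

$$\sum_{k\le n}(\gamma_k\wedge G)1(\gamma_k>G_0)1_{C_k}\le10\sum_{j\le i\le n}(\Gamma_i\wedge G)1_{B_i}.$$

Take expectations, noting that $\Gamma_i$ is $\mathcal H_0$-measurable. This gives

$$b(G)\le G_0+2\cdot10\cdot2\varepsilon\cdot3\,b(G)=G_0+\tfrac12b(G),$$

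so $b(G)\le2G_0$ for every $G$.

Now take a two-sided stationary version of $(W_i,E_i)$, with the notation (8), and let $T^*_i=\sum_{l\le i}E_l/R_{l-1}$. The sequence $\gamma_i^*=\log(T^*_{i+1}/T_i^*)$ is stationary and ergodic. By Lemma 13 we can arrange that $(W'_{m+i},E'_{m+i})=(W_i,E_i)$ for all $i\ge1$, with probability at least $1-\varepsilon$. On this event

$$R'_mT'_{m+i}=T_i^*-T_0^*+R'_mT'_m,\qquad 0\le R'_mT'_m\le E'_1+\dots+E'_m .$$

So on this event $\Gamma'_{m+i}-\gamma_i^*\to0$ in probability, uniformly in $t$. The ergodic theorem gives $(1-\varepsilon)E(\gamma_0^*\wedge G)\le3b(G)\le6G_0$.

Hence $E\gamma_0^*<\infty$, and $\log T_n^*=O(n)$ a.s. Since $T^*_{n+1}\ge E_{n+1}/R_n$, also $-\log R_n=O(n)$ a.s. The lemma follows by the ergodic theorem. $\square$

## 5 Proof of Theorem 9

With the two-sided notation (8), put

$$\tau_i=-\log R_i,\qquad \eta^0=\sum_{i\in\mathbb Z}\delta_{-\log P_i}.$$

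The point process $\eta^0$ is locally finite by Theorem 6. Let $S_y$ translate a configuration on $\mathbb R$ by $-y$. By Lemma 14 we may bias the law of the factors by $\tau_1/E\tau_1$. Having done so, take $U$ uniform on $[0,\tau_1]$ and put $\eta=S_U\eta^0$. By the usual suspension construction, $\eta$ is stationary and ergodic under $(S_y)$. A translation-invariant property holds a.s. for $\eta$ iff it does for $\eta^0$.

Call $s\in\mathbb R$ an *eigenvalue* if there is a measurable $\chi$ of modulus one with $\chi(S_y\eta)=e^{\mathrm isy}\chi(\eta)$ a.s. for each $y$. The eigenvalues form a group. By ergodicity, each determines $\chi$ up to a constant multiple.

Choose a bounded function $F$, depending on a bounded interval, with $c=E[F\bar\chi]\ne0$. The ergodic theorem applied to $F\bar\chi$ gives

$$\chi(\eta)=\frac1c\lim_{L\to\pm\infty}\frac1L\int_0^Le^{-\mathrm isy}F(S_y\eta)\,dy\quad\text{a.s.} \tag{10}$$

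Use (10) as the definition of $\chi$ on the translation-invariant set where the two limits agree and have modulus one. Then

$$\chi_k:=\chi(S_{\tau_k}\eta^0)=e^{\mathrm is\tau_k}\chi_0$$

is a stationary sequence. By the limit at $+\infty$, $\chi_k$ is a function of $(W_i,\ i>k)$. By the limit at $-\infty$, it is also a function of $(W_i,\ i\le k)$. Consequently

$$|E(\chi_k\mid\chi_0)-E\chi_0|\le2\phi(k),\qquad k\ge1. \tag{11}$$

**Lemma 15** *The group of eigenvalues is $s\mathbb Z$ for some $s\ge0$.*

*Proof.* Otherwise there are non-zero eigenvalues $s\to0$. For $k=\lfloor\pi/(|s|E\tau_1)\rfloor$, the ergodic theorem gives $e^{\mathrm is\tau_k}\to-1$ in probability. Since $E\chi_k=E\chi_0$, it follows that $E\chi_0\to0$. But $E\chi_m\bar\chi_0=Ee^{\mathrm is\tau_m}\to1$, contradicting (11). $\square$

From now on $\chi$ belongs to the generator $s$, with $\chi\equiv1$ if $s=0$. If $s>0$ then $\chi(\eta)$ is uniform on the unit circle. For continuous $u:\mathbb R\to[0,1)$ of compact support, put

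$$F_u(\eta)=\prod_{z\in\eta}(1-u(z)),\qquad g_u(\chi)=E[F_u(\eta)\mid\chi],$$

where points are counted with multiplicity. The aim is to prove that

$$g_{u+v}=g_ug_v\quad\text{a.s., whenever }u+v<1. \tag{12}$$

Return to $\tilde P_t$. Call $-\log x$ the *position* of a class of frequency $x$, and let $a=-\log R'_m$. Let $\eta_{\rm r}$ and $\eta_{\rm b}$ be the red and blue positions, translated by $-a$. Then $\eta_{\rm r}$ is $\mathcal H_m$-measurable.

By Lemma 13 with $\kappa=m$, there is on an extended space a two-sided copy $(W_i^*)$ of the factors, independent of $\mathcal H_m$, such that with probability at least $1-\varepsilon$

$$W'_{2m+i}=W_i^*\quad\text{for all }i\ge1. \tag{13}$$

By Lemma 13 with $\kappa=0$, there is a constant $K$, not depending on $t$, such that $\delta:=\log(R'_m/R'_{2m})\le K$ with probability at least $1-2\varepsilon$. Let $\mathcal G$ be the event that (13) holds and $\delta\le K$.

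Form $\eta^0$ from $(W_i^*)$. On $\mathcal G$, the configurations $\eta_{\rm b}$ and $S_{-\delta}\eta^0$ agree on any fixed right half-line, apart from a finite number of points which is tight in $t$. Put

$$\omega(y)=e^{\mathrm is(y-\delta)}\chi(\eta^0),\qquad F_u^{\rm r}(y)=F_u(S_y\eta_{\rm r}),\qquad F_u^{\rm b}(y)=F_u(S_y\eta_{\rm b}).$$

Write $\langle f\rangle=L^{-1}\int_0^Lf(y)\,dy$. Write $X\approx Y$ if, for every $\beta>0$,

$$\lim_{L\to\infty}\limsup_{t\to\infty}\tilde P_t(\mathcal G,\ |X-Y|>\beta)=0.$$

**Lemma 16** *Let $h$ be a bounded measurable function on the circle.*

(i) *If $(f(y))$ is $\mathcal H_m$-measurable and $|f|\le1$, then $\langle f\,h(\omega)F_u^{\rm b}\rangle\approx\langle f\,h(\omega)g_u(\omega)\rangle$.*

(ii) *If $u+v<1$, then $\langle h(\omega)F_u^{\rm r}F_v^{\rm b}\rangle\approx\langle h(\omega)F_{u+v}^{\rm b}\rangle$.*

*Proof.* (i) The function $H=h(\chi)(F_u-g_u(\chi))$ is orthogonal to every eigenfunction, so its spectral measure has no atoms. Let $c_H$ be its covariance function. By Wiener's lemma,

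$$E\,\big|\langle f(y)H(S_y\eta)\rangle\big|^2\le L^{-2}\int_0^L\!\!\int_0^L|c_H(y-y')|\,dy\,dy'\to0,$$

uniformly over deterministic $f$ with $|f|\le1$. Moreover, for each $K'$,

$$\sup_{|z|\le K'}\big|\langle f(y)H(S_{y+z}\eta)\rangle\big|\to0\quad\text{in probability, uniformly in }f. \tag{14}$$

To see this, replace $H$ by $H_\beta=\beta^{-1}\int_0^\beta H\circ S_z\,dz$. The expected error in the supremum is at most $(1+2K'/L)E|H-H_\beta|$, which is small with $\beta$. The function $H_\beta$ is Lipschitz along orbits and also has a continuous spectral measure. So for $H_\beta$ it suffices to apply the previous bound at finitely many $z$.

The biased and unbiased laws of the factors are equivalent, and $U$ is finite. So (14) holds also for $\eta^0$. Now condition on $\mathcal H_m$, which is independent of $\eta^0$, and take $z=-\delta$. The exceptional points of $\eta_{\rm b}$ change the average by $O(1/L)$ in probability.

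(ii) By approximation in $L^1$ of the circle, assume $h(\omega)=\omega^n$. Then $h(\omega(y))$ is $e^{\mathrm insy}$ times a random constant of modulus one. Let $u$ and $v$ be supported in $(-A,A)$.

First we check that colours may be replaced by coins. Since $P'_i\le R'_{i-1}$, and $\tau_n/n\to E\tau_1>0$, there is a constant $C$ such that the following hold on $\mathcal G$, outside an event whose probability vanishes in the iterated limit.

* Every blue class of position at most $a+L+A$ is among the first $CL$ blue classes to ring.
* These $CL$ classes ring before time $t$. So every class of position at most $a+L+A$ is red iff its coin shows heads.
* The $\lceil3CL\rceil$ largest classes include more than $CL$ tails. So the position $z^*$ of the smallest of them exceeds $a+L+A$.

For $z\in\mathbb R$ let

$$\Delta(z)=\prod_{\text{heads}}(1-u(p-z))\prod_{\text{tails}}(1-v(p-z))-\prod_{\text{tails}}\big(1-(u+v)(p-z)\big),$$

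where $p$ runs over the positions of the classes. Given the frequencies, both terms have mean $\prod_p(1-\frac12(u+v)(p-z))$. So $\Delta(z)$ is centred. It is bounded by 1, depends only on the coins of classes within distance $A$ of $z$, and vanishes if there are none.

Divide $\mathbb R$ into intervals of length $2A$, and integrate $e^{\mathrm insz}\Delta(z)1(z<z^*-A)$ over each. Given the frequencies, these integrals are bounded, centred and 1-dependent, and only $O(L)$ of them can be non-zero. Apply Kolmogorov's maximal inequality separately to the even and odd terms. It shows that the supremum of the modulus of the integral over all intervals is $O(\sqrt L)$ in probability. This covers the random interval $[a,a+L]$, and (ii) follows. $\square$

Applying the two parts of the lemma alternately, with the argument $\omega$ suppressed, we get

$$\langle hg_{u+v}\rangle\approx\langle hF^{\rm b}_{u+v}\rangle\approx\langle hF_u^{\rm r}F_v^{\rm b}\rangle\approx\langle hg_vF_u^{\rm r}\rangle\approx\langle hg_vF_u^{\rm b}\rangle\approx\langle hg_vg_u\rangle .$$

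The two ends converge to the constants $E(hg_{u+v})(\chi)$ and $E(hg_ug_v)(\chi)$. Since $\tilde P_t(\mathcal G)\ge1-3\varepsilon>0$, these constants are equal. As $h$ is arbitrary, (12) follows.

Take a regular conditional law of $\eta$ given $\chi=w$. By separability, for a.e. $w$ the identity (12) holds for all $u$ and $v$ at once. Then $u\mapsto-\log g_u(w)$ is finite, non-negative and additive, so it is integration against a Radon measure $\Lambda_w$. This identifies the generating functional: given $\chi=w$, the process $\eta$ is Poisson with intensity $\Lambda_w$.

Stationarity gives $\Lambda_{e^{\mathrm isy}w}=S_y\Lambda_w$ for a.e. $(y,w)$. If $s=0$, the intensity is a multiple of Lebesgue measure. If $s>0$, fix a typical $w_0$. By Fubini's theorem, $\Lambda_{w_0}$ has period $2\pi/s$, and a.e. $\Lambda_w$ is a translate of it. In either case, the image $\nu$ of this intensity under $z\mapsto e^{-z}$ is log-periodic.

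Near $0$, a process with law $\mathbb P_t$ is a Poisson process of intensity $\nu$ with finitely many points removed. So the ratios of $\Pi$ and of $\Pi_\nu$ have the same limiting empirical distribution. By Theorem 6 and the empirical description of $Q$, the two partitions have the same law. $\square$

*Proof of Corollary 10.* The hypothesis implies $\phi$-mixing, so it suffices to rule out $s>0$ in the preceding proof. Suppose $s>0$, and let $q=e^{-2\pi/s}$. Realize $\Pi$ by Construction 8, and now let $R_k$ be the unnormalized mass remaining after $k$ rings. For typical $w_0$, the limit (10) at $+\infty$ gives $\chi_k=w_0R_k^{-\mathrm is}$.

The law $\mathbb P_t$ has density proportional to $e^{-(t-1)R_0}$ with respect to $\mathbb P_1$. So $\mathbb E_t(\chi_k\mid R_0=r)$ does not depend on $t$. Multiplying the points by $q$ carries $\mathbb P_t$ to $\mathbb P_{t/q}$ and preserves $\chi_k$. So this conditional mean is a.e. unchanged by $r\mapsto qr$. Hence $E(\chi_k\mid T_0,R_0)=E(\chi_k\mid\chi_0)$, and (11) yields

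$$|E(f(T_k)\mid T_0)-E\chi_0|\le2\phi(k),\qquad\text{where } f(t)=\mathbb E_t\chi_0. \tag{15}$$

Regard $f$ as a continuous function of $\psi(t)$ modulo $\lambda$, with Fourier coefficients $\hat f(n)$. The increments of $\psi(T_k)$ are standard exponential, so (15) gives

$$|\hat f(n)|\,|1-2\pi\mathrm in/\lambda|^{-k}\le2\phi(k),\qquad n\ne0 .$$

Since $\liminf\phi(k)^{1/k}=0$, the function $f$ is a constant $c$. That is,

$$\mathbb E_1\big[(w_0R_0^{-\mathrm is}-c)e^{-(t-1)R_0}\big]=0\quad\text{for all }t\ge1.$$

By uniqueness of Laplace transforms, $R_0^{-\mathrm is}$ is a.s. constant, so $R_0$ is concentrated on a countable set. But an infinitely divisible law with infinite Lévy measure has no atoms [17, Theorem 27.4]. This is a contradiction. $\square$

## 6 Examples

One observation serves to distinguish the examples from Ewens' partition. For a homogeneous Poisson process $\eta$ and fixed $c>0$, the empirical distribution of $S_c\eta,S_{2c}\eta,\dots$ converges a.s. to the law of $\eta$. By continuity of translation, the same then holds for all translates of $\eta$ simultaneously. So a configuration with a different empirical limit cannot agree on a right half-line with any translate of $\eta$.

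*Proof of Proposition 11.* (i) Again let $R_k$ be the unnormalized remaining mass in Construction 8. Under $\mathbb P_1$ the total mass has a density $f$ [17, Theorem 27.7]. By [13, Theorem 2.1], under every $\mathbb P_t$ the sequence $(R_k)$ is a Markov chain, whose transition density from $r$ is proportional to

$$\ell(r-r')\,e^{r'}f(r'),\qquad 0<r'<r.$$

As in the last proof, this kernel commutes with multiplication by $q$. For $r\in(q,1]$ it dominates a fixed positive multiple of the non-zero measure $e^{r'}f(r')1(r'<q)\,dr'$. So the chain modulo powers of $q$ satisfies Doeblin's condition. Its state at time $k$ determines the conditional law of $(W_i,\ i>k)$ given the past. Hence $\phi(m)$ decays exponentially. The last assertion follows from the observation above, with $c=-\log q$.

(ii) Let $X_i=\{j-i:\pi(j)>i\}$. This set is obtained from $\mathbb N$ by adding and removing the same finite number of integers. Since $x_j=q^j$, it determines, and is determined by, the normalized ranked weights remaining after step $i$. The next pick is size-biased, so $(X_i)$ is a stationary Markov chain on a countable set.

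The state $\mathbb N$ can be reached from every state, and can follow itself. So the stationary chain is irreducible and aperiodic, hence absolutely regular [2]. The same is true of $(W_i)$, because $W_i$ is a function of $(X_{i-1},X_i)$. The ratios of $\Pi^Q$ are eventually $q$, whereas those of every $\Pi_\nu$ have lower limit $0$.

(iii) Start with a Poisson process of intensity $\theta\,dx/x$ on $(0,1]$, divided into the cells $(e^{-j-1},e^{-j}]$. Let $N=3k+3$. Given that a cell has $N$ points, these points, rescaled and in random order, have density $\prod_a x_a^{-1}$ on $(e^{-1},1]^N$. Independently in each such cell, replace this density by

$$\prod_ax_a^{-1}+g(x),\qquad g=\prod_{a<b}(\partial_a-\partial_b)^2h. \tag{16}$$

Here $h\not\equiv0$ is smooth, symmetric, compactly supported in the open cube, and small enough that $|g|\le1$. Then $g\not\equiv0$, as its Fourier transform shows. Also $g$ integrates to zero against every bounded function that depends on some pair of coordinates only through their sum.

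Normalize the points and put them in size-biased order. I claim that the modification does not change the joint law of $W_{i_1},\dots,W_{i_k}$, for any $i_1<\dots<i_k$. Given the points, compute the mean of a bounded continuous function of these factors as follows. Sum over the choice of the $k$ points picked at these steps, integrate over their ringing times $t_1<\dots<t_k$, and sum over the allocations of the other points to the $k+1$ intervening time intervals.

A point $x$ allocated to $(t_l,t_{l+1})$ contributes $e^{-t_lx}-e^{-t_{l+1}x}$, where $t_0=0$ and $t_{k+1}=\infty$. The $k$ factors depend only on the chosen points and on the total mass in each interval. Expand the differences for the $N$ points of one cell. In each resulting term, the points of this cell that were not chosen fall into at most $2k+2$ groups, and enter only through the group sums. Some group has at least two members, so the term integrates to zero against $g$.

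Thus modifying finitely many cells leaves the mean unchanged. The mass of the remaining cells tends to zero, so the claim follows.

The non-empty cells of the modified process, each rescaled and recorded with the number of empty cells before it, form an i.i.d. sequence. Their numbers of points have an aperiodic law with finite mean. By the coupling of discrete renewal processes [9], the ratios can be coupled to agree eventually with an admissible $Q$.

By Corollary 7, repeated deletion takes the modified partition to $\Pi^Q$, and takes the unmodified one to the Ewens partition with parameter $\theta$. So the factors of these two limits have the same $k$-dimensional distributions. Finally, the modified cells do not have the Poisson law. By the observation above with $c=1$, $\Pi^Q$ is not an Ewens partition. $\square$
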